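# Proportional Hazards Models Stratified in Both Time and Space: Minimax Rates and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratifying a proportional hazards model by one factor requires no smoothness of the baseline hazards. This paper determines what happens with two crossed factors, when the baseline is the product of an unknown county function and an unknown year function of follow-up time. The numbers of counties and years are arbitrary, provided that the county–year cells have a common, at least logarithmic, size. For a binary cell-level exposure $x$ and functions that are only confined to a moderately wide range, the minimax risk for the log hazard ratio has order $1/\gamma_2(x)$, however large the cells are. Here $\gamma_2$ is Grothendieck's factorization norm. For $\alpha$-Hölder functions and every binary exposure with non-vanishing county-by-year interaction, the minimax rate is the reciprocal of an explicit norm interpolating between $\gamma_2$ and the Euclidean norm. Root-$n$ estimation requires $\alpha\ge1/4$ under staggered adoption. It is possible for any $\alpha>1/8$ under suitable scattered exposures, and for no exposure when $\alpha<1/8$. For $\alpha>1/4$, superlogarithmic cells and nonsingular information, an efficient estimator is given that also allows bounded subject-level covariates.

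**Keywords:** Spatio-temporal modeling, Crossed strata, Factorization norm, Minimax rate, Semiparametric efficiency

## 1 Introduction

In the stratified proportional hazards (PH) model, a subject with covariates $x$ in stratum $j$ has hazard $b_j(t)\exp\{x'\beta\}$. The partial likelihood eliminates the functions $b_j$ whatever their shape (Cox 1972; Kalbfleisch and Prentice 1980). Registry data, however, are usually classified by two factors, the place and the year of diagnosis, and neither need act proportionally on the hazard.

Hanson, Jara and Zhao (2012) stratify by year, place a dependent tailfree prior on the baselines, and represent county $i$ by a frailty that is constant over follow-up. They close by raising the problem of stratifying in time and space together. A separate baseline for each county–year cell would absorb every cell-level covariate, such as a screening program that reaches different counties in different years. The extension that keeps such effects in the model is

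$$\lambda_{ij}(t\mid x)=a_i(t)\,b_j(t)\exp\{x'\beta\},\tag{1}$$

with all $a_i$ and $b_j$ unknown. We ask how well $\beta$ can be learned in (1), by Bayesian or other means.

For fixed numbers of counties and years, (1) is a PH model with some time-varying coefficients. Estimators for smooth coefficients are given by Zucker and Karr (1990), Martinussen et al. (2002) and Tian et al. (2005). In related problems with a fixed number of nuisance functions, uniform consistency can fail without smoothness (Robins and Ritov 1997), and the rate $n^{-4\alpha/(4\alpha+1)}$ appears below Hölder exponent $1/4$ (Bickel and Ritov 1988; Robins et al. 2008, 2009). We know of no minimax theory for (1), and of no efficiency result that allows both numbers of strata to grow.

In this paper we find the minimax rate as a function of the exposure pattern. The familiar rate turns out to be the worst case among nondegenerate patterns. Rapid joint oscillation of $a_i$ and $b_j$ can imitate a county-by-year interaction, but only one of the form $\int a_ib_j$, a matrix of inner products of bounded vectors. An exposure that is hard to factorize in this way is partly protected from confounding.

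Several tools are borrowed. Our pair statistic follows Mantel and Haenszel (1959) and the second-order corrections of Robins et al. (2008). The variance cost of partial corrections is studied by Escanciano and Terschuur (2026). Choosing weights by duality goes back to Donoho (1994), and Armstrong et al. (2022) use weights of small spectral norm in linear panels with interactive effects. The lower bound adapts a device of Krivine (1979).

Section 2 states the model and the theorems. Section 3 constructs the estimators. Section 4 evaluates the rates for particular exposures, and Section 5 concludes. The theorems are proved in the appendices.

## 2 The proposal

### 2.1 The two-way stratified model

There are $I\ge2$ counties, $J\ge2$ years and $m$ subjects in each cell $u=(i,j)$, so $n=mIJ$. Subjects are independent and are followed on $[0,1]$. Except in Theorem 3, all subjects in cell $(i,j)$ have hazard (1) with a known exposure $x_{ij}\in\{0,1\}$. Censoring is independent of failure. Its distribution may depend on the cell, and leaves probability at least $\kappa>0$ of no censoring before time 1.

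Fix $B,L>0$ and $\alpha\in[0,1)$. The parameter space is defined by $|\beta|\le B$ and, for every $f\in\{\log a_i,\log b_j\}$,

$$|f(t)|\le B,\qquad |f(t)-f(t')|\le L|t-t'|^\alpha .$$

When $\alpha=0$ the second condition is replaced by measurability. The minimax risk is

$$\mathcal R_\alpha(x)=\inf_{\hat\beta}\,\sup E|\hat\beta-\beta|,$$

where the supremum is over parameters and censoring distributions. The matrix $x$ is fixed, so the baselines may be related to it in any way, as in observational data.

Constants $C$ and $C_0$, and those implied by $\asymp$, depend only on $\alpha,B,L,\kappa$. They never depend on $I,J,m$ or $x$.

### 2.2 Two norms on exposure patterns

For $I\times J$ matrices set $\langle w,z\rangle=(IJ)^{-1}\sum w_{ij}z_{ij}$ and $\|z\|_2^2=\langle z,z\rangle$. Write $\circ$ for the entrywise product, $\mathbf 1$ for the matrix of ones, $\|z\|_\infty$ for the largest absolute entry, and a dot for an average over an index. The interaction part of $z$ is $z^\circ_{ij}=z_{ij}-z_{i\cdot}-z_{\cdot j}+z_{\cdot\cdot}$.

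**Definition 1.** *The factorization norm $\gamma_2(z)$ is the least value of $\max_i|U_i|\max_j|V_j|$ over Euclidean vectors with $z_{ij}=U_i'V_j$. Its dual under $\langle\cdot,\cdot\rangle$ is $\gamma_2^*$. The margin complexity of $x$ is*

$$\mathrm{mc}(x)=\max\{\langle w,2x-\mathbf 1\rangle:\ \gamma_2^*(w)\le1,\ w\circ(2x-\mathbf 1)\ge0\}.$$

See Linial et al. (2007) for background. We use the following elementary facts. The norm $\gamma_2$ is submultiplicative under $\circ$, equals $\|\cdot\|_\infty$ on rank-one matrices, and is not increased by averaging over rows or columns. Also,

$$\|z\|_\infty\le\gamma_2(z)\le\sqrt{I\wedge J}\,\|z\|_\infty,\qquad
\frac{\|w\|_2}{\sqrt{IJ}}\le\gamma_2^*(w)\le\frac{\|w\|_{\rm op}}{\sqrt{IJ}}\le\|w\|_2 .\tag{2}$$

**Definition 2.** *For $\alpha>0$ let $h_l=2^{-l}/n$ and $\ell=\lceil(\log_2n)/(4\alpha)\rceil$. Define*

$$\|z\|_{n,\alpha}=\min_{z=z_0+\cdots+z_\ell}\ \max\Big\{\Big(\sum_{l=0}^\ell n^2h_l\|z_l\|_2^2\Big)^{1/2},\ \max_{1\le l\le\ell}h_l^{-2\alpha}\gamma_2(z_l)\Big\}.$$

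This is an interpolation norm of the type of Lions and Peetre (1964). The component $z_l$ is the part of $z$ imitated by oscillations of wavelength $h_l$. The second term measures the amplitude that this requires. The first measures how visible the imitation is in the data.

### 2.3 Minimax rates

The lower bounds in the next two theorems are proved in Appendix A, and the upper bounds in Appendix B.

**Theorem 1.** *Let $\alpha=0$, $x\ne0$ and $m\ge C_0\log n$. If $e^B<1+\sqrt2$, then*

$$\mathcal R_0(x)\asymp\frac1{\gamma_2(x)} .$$

*For arbitrary $B$, $\ \{C\gamma_2(x)\}^{-1}\le\mathcal R_0(x)\le C/\mathrm{mc}(x)$.*

The restriction on $B$ lets each factor vary about 5.8-fold over follow-up. If $I\wedge J$ is bounded, then (2) shows that no estimator is uniformly consistent. So no two-way version of the partial likelihood can keep the smoothness-free guarantee of the one-way version.

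**Theorem 2.** *Let $0<\alpha<1$ and $m\ge C_0\log n$, with $B$ and $L$ arbitrary. For every binary $x$ with*

$$\|x^\circ\|_2\ge\kappa,\tag{3}$$

*we have*

$$\mathcal R_\alpha(x)\asymp\frac1{\|x^\circ\|_{n,\alpha}} .$$

Condition (3) says that the information per subject would be bounded below if $a_i$ and $b_j$ were constants.

### 2.4 Efficient estimation with subject-level covariates

Now let subject $k$ of cell $u$ have covariates $X_{uk}\in\mathbb R^p$, with $p$ fixed and $|X_{uk}|\le1$. Covariate–censoring pairs are i.i.d. within a cell, with a cell-specific law, and failure is independent of censoring given the covariates. Cell-level covariates are a special case.

Let $N_{uk}$, $Y_{uk}$ and $M_{uk}$ be the usual counting process, at-risk indicator and martingale (Andersen et al. 1993). Omitting $k$ means summing over the cell. Set

$$S_u(\theta,t)=\frac1m\sum_kY_{uk}(t)e^{\theta'X_{uk}},\qquad s_u=ES_u,\qquad\omega_u(t)=s_u(\beta,t)a_i(t)b_j(t).$$

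Let $\bar x_u(t)$ and $V_u(t)$ be the gradient and Hessian of $\log s_u(\cdot,t)$ at $\beta$. Let $r_u(t)$ be the residual from the least squares fit of row and column effects to $\bar x_u(t)$, with weights $\omega_u(t)$. Projecting the score for $\beta$ off the scores for $a_i$ and $b_j$ gives the efficient score and the information per subject,

$$\mathcal S=\sum_{u,k}\int_0^1(X_{uk}-\bar x_u+r_u)\,dM_{uk},\qquad
\mathcal I=\frac1{IJ}\sum_u\int_0^1\omega_u(V_u+r_ur_u')\,dt .$$

The following theorem is proved in Appendix C.

**Theorem 3.** *Let $\alpha>1/4$. Along any sequence of these models with $m/\log n\to\infty$ and the smallest eigenvalue of $\mathcal I$ at least $\kappa$, the estimator of Section 3.3 satisfies*

$$\hat\beta-\beta=(n\mathcal I)^{-1}\mathcal S+o_P(n^{-1/2}),\qquad (n\mathcal I)^{1/2}(\hat\beta-\beta)\Rightarrow N_p(0,\mathrm{Id}).$$

*The estimator does not use $\alpha$ or $L$.*

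## 3 Computation of the estimators

Let $d\hat H_u=dN_u/Y_u$ be the Nelson–Aalen increment in cell $u$. An estimator is set to zero whenever one of its steps is undefined. The weights in Sections 3.1 and 3.2 solve semidefinite programs that do not involve the outcomes.

### 3.1 Without smoothness

Choose $w$ with $\gamma_2^*(w)=1$ and $\langle w,x\rangle=\gamma_2(x)$. For the bound involving $\mathrm{mc}(x)$, use instead the maximizer in Definition 1. Let $\hat\beta$ minimize

$$|\langle w,e^{-\theta x}\circ\hat H(1)\rangle|\quad\text{over }|\theta|\le B,$$

where the exponential is entrywise.

### 3.2 With Hölder smoothness

Put $\mathcal N=\|x^\circ\|_{n,\alpha}$, and let $\|\cdot\|_*$ be the dual of $\|\cdot\|_{n,\alpha}$. Choose $w$ with $\|w\|_*=1$ and $\langle w,x^\circ\rangle=\mathcal N$. The functional $(z_l)\mapsto\langle w,\sum z_l\rangle$ is bounded by the maximum of the two seminorms in Definition 2. The Hahn–Banach theorem therefore gives splittings $w=p_l+q_l$ with

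$$q_0=0,\qquad\sum_{l=0}^\ell\frac{\|p_l\|_2^2}{n^2h_l}\le1,\qquad\sum_{l=1}^\ell h_l^{2\alpha}\gamma_2^*(q_l)\le1.\tag{4}$$

At wavelength $h_l$ we correct the bias in direction $p_l$ and leave it in direction $q_l$. The correction uses the symmetric bilinear map

$$Q(D,E)_{ij}=\tfrac12\big(D_{ij}E_{\cdot\cdot}+E_{ij}D_{\cdot\cdot}-D_{i\cdot}E_{\cdot j}-E_{i\cdot}D_{\cdot j}\big).$$

Note that $Q(D,D)=0$ if $D$ has rank one, and that $2Q(\mathbf 1,z)=z^\circ$.

*Pilot.* Fix a small constant $\tau\in(0,1]$ and put $\eta=3L\tau^\alpha$. From half of each cell compute $\mathcal L_u=\log\{\hat H_u(\tau)/\tau\}$. Choose a $2\times2$ submatrix on which the double difference of $x$ is nonzero. Let $\tilde\beta$ be the ratio of the double differences of $\mathcal L$ and $x$ there. With $\tilde{\mathcal L}=\mathcal L-\tilde\beta x$, set $\tilde a_i=\exp\tilde{\mathcal L}_{i1}$ and $\tilde b_j=\exp(\tilde{\mathcal L}_{1j}-\tilde{\mathcal L}_{11})$.

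*Pairs.* From the other half compute $dZ_u^\theta=e^{-\theta x_u}d\hat H_u/(\tilde a_i\tilde b_j)$. Divide $[0,\tau]$ into intervals of length $\tau h_l$. Let $k_l(t,t')=1/(\tau^2h_l)$ if $t$ and $t'$ lie in the same interval, and $0$ otherwise. Put $k_{-1}=0$ and

$$\Psi(\theta)=\sum_{l=0}^\ell\iint_{t\ne t'}(k_l-k_{l-1})(t,t')\,\big\langle p_l,Q(dZ^\theta(t),dZ^\theta(t'))\big\rangle .\tag{5}$$

This is a sum over pairs of nearby failures, and is quadratic in $e^{-\theta}$. Minimize $|\Psi|$ over $|\theta-\tilde\beta|\le4\eta$, and let $\hat\beta$ be the projection of the minimizer onto $[-B,B]$.

### 3.3 The efficient estimator

On a subsample, all averages are normalized by the size of that subsample. Let

$$U(\theta)=n^{-1}\sum_{u,k}\int\{X_{uk}-\nabla\log S_u(\theta,t)\}\,dN_{uk},\qquad d\hat H^\theta_u=\frac{dN_u}{mS_u(\theta,t)}$$

be the cell-stratified partial likelihood score and the Breslow increment.

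*Pilot.* Use $m_0=\lceil(m\log n)^{1/2}\rceil$ subjects per cell, and divide $[0,1]$ into $K=\lceil(m_0/\log n)^{1/4}\rceil$ equal bins. For $t$ in a bin $\Delta$ let $\mathcal L_u^\theta(t)=\log\{K\hat H_u^\theta(\Delta)\}$. Let $\tilde\beta$ minimize

$$|U(\theta)|+\int_0^1\|\mathcal L^\theta(t)^\circ\|_2^2\,dt\quad\text{over }|\theta|\le B,\tag{6}$$

and define $\log(\tilde a_i\tilde b_j)$ as the entries of $\mathcal L^{\tilde\beta}-(\mathcal L^{\tilde\beta})^\circ$. Estimate $\omega$ and $\bar x$ by plug-in at the left end of each bin. Compute the corresponding residual $\tilde r$, and put $w_u(t)=\tilde\omega_u(t)\tilde r_u(t)$.

*Pairs.* On the remaining subjects put $dZ_u^\theta=d\hat H_u^\theta/(\tilde a_i\tilde b_j)$. Subdivide the bins into intervals $\Delta$ of common length $h\asymp(\log n)/n$. Let $\hat\beta$ be the root nearest to $\tilde\beta$ of

$$\Psi(\theta)=U(\theta)+\frac1h\sum_\Delta\iint_{\Delta^2,\,t\ne t'}\big\langle w(t),Q(dZ^\theta(t),dZ^\theta(t'))\big\rangle,\tag{7}$$

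where the inner product is taken for each of the $p$ coordinates of $w$.

## 4 Illustrations

Call $x$ *staggered* if every county, once exposed, stays exposed. Call it *scattered* if $\|2x-\mathbf 1\|_{\rm op}\le3\sqrt{I\vee J}$. Hadamard patterns are scattered, as are most large binary matrices. Put $\vartheta=1/(4\alpha+1)$ and

$$R(\Gamma)=\max\{n^{-1/2},\,(n^{4\alpha}\Gamma)^{-\vartheta}\}.$$

**Corollary 1.** *Let $m\ge C_0\log n$ and let $B$ be arbitrary. For the upper bounds with $\alpha>0$, assume (3).*

*(i) If $\alpha>0$ and $x$ is staggered, then $\mathcal R_\alpha(x)\asymp R(1)$.*

*(ii) If $x$ is staggered, then $\mathcal R_0(x)\ge1/(C\log J)$. This order is attained when $I=J$ and $x_{ij}=1\{j\ge i\}$. If all adopting counties adopt in the same year, then $\mathcal R_0(x)\asymp1$.*

*(iii) For every $\alpha\in[0,1)$ and every $x$, $\mathcal R_\alpha(x)\ge R(\sqrt{I\wedge J})/C$. This order is attained by scattered patterns.*

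Thus a scattered pattern allows root-$n$ estimation exactly when $I\wedge J\gtrsim n^{1-4\alpha}$. With $I=J$ and $m\asymp\log n$, this holds for every $\alpha>1/8$. Since $I\wedge J\le\sqrt n$, no pattern allows it for $\alpha<1/8$.

*Proof.* For $\alpha>0$ we have

$$\|z\|_{n,\alpha}\le C\min\{\sqrt n\|z\|_2,\ (n\|z\|_2)^{1-\vartheta}\gamma_2(z)^\vartheta\},\tag{8}$$

$$\|w\|_*\le n^{-1/2}\|w\|_2+C(\|w\|_2/n)^{1-\vartheta}\gamma_2^*(w)^\vartheta .\tag{9}$$

The first bound in (8) comes from $z_0=z$. For the second, let $h=\{\gamma_2(z)/(n\|z\|_2)\}^{2\vartheta}$, which is at least $n^{-2\vartheta}\ge h_\ell$. Put all of $z$ at a level with $h_l\le h\le2h_l$, or at level $0$ if $h>h_0$. For (9), bound the contribution of level $l\ge1$ by $\min\{\|w\|_2/(n\sqrt{h_l}),h_l^{2\alpha}\gamma_2^*(w)\}$ and sum two geometric series.

Let $x$ be staggered. Counting years backwards, split the exposed years of each county into dyadic blocks of distinct lengths $2^k\le J$. This gives $x=\sum_kx^{(k)}$. Any two rows of $x^{(k)}$ are equal or have disjoint supports, so $\gamma_2(x^{(k)})\le1$. Also $\|x^{(k)}\|_2^2\le2^k/J$. Hence $\gamma_2(x)\le1+\log_2J$, and (8) gives $\|x\|_{n,\alpha}\le C/R(1)$. With a single adoption year, $\gamma_2(x)\le1$. For arbitrary $x$, (2) and (8) give $\gamma_2(x)\le\sqrt{I\wedge J}$ and $\|x\|_{n,\alpha}\le C/R(\sqrt{I\wedge J})$. All the lower bounds now follow from (A.1) below.

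For the upper bounds with $\alpha>0$, use $\kappa^2\le\mathcal N\|x^\circ\|_*$, inequality (9) and Theorem 2. By (2), $\gamma_2^*(x^\circ)\le1$ always, and $\gamma_2^*(x^\circ)\le3/\sqrt{I\wedge J}$ if $x$ is scattered.

For $\alpha=0$, a multiple of $2x-\mathbf 1$ shows that $\mathrm{mc}(x)\ge\sqrt{I\wedge J}/3$ if $x$ is scattered. For the triangular pattern take $w_{ij}=J/\{\pi(j-i+\frac12)\}$. Hilbert's inequality gives $\|w\|_{\rm op}\le J$, so $\mathrm{mc}(x)\ge(\log J)/C$, a bound due to Forster et al. (2003). Theorem 1 finishes the proof. ∎

## 5 Concluding remarks

The cost of a second stratification depends jointly on the roughness of the baselines and on the exposure pattern. Above smoothness $1/4$, the usual information bound is attained even with very many strata. Below it, the pattern determines the rate.

The lower bounds apply to Bayesian procedures under any prior. Appendix A constructs two mixtures within total variation distance $1/2$ whose values of $\beta$ differ by the order of the minimax risk. A credible interval with uniform 95% frequentist coverage must therefore be that long with probability at least $0.4$ at some parameter. Large prior support does not remove this limitation.

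We have not shown that the posterior under a product of dependent tailfree priors attains these rates. Also open are upper bounds for cells of bounded size, adaptation to $\alpha\le1/4$, and the exact rate in Theorem 1 for general $x$ when $e^B\ge1+\sqrt2$.

## Appendix A: Proof of the lower bounds

Let $\Gamma=1\vee\|x\|_{n,\alpha}$ if $\alpha>0$, and $\Gamma=1\vee\gamma_2(x)$ if $\alpha=0$. We prove, for every $x$ and every $m\ge1$, that

$$\mathcal R_\alpha(x)\ge1/(C\Gamma).\tag{A.1}$$

This suffices for Theorem 2. Indeed, if $x^\circ=\sum z_l$, then $\sum\|z_l\|_2\ge\kappa$ by (3). Splitting $\mathbf 1$ in proportions $\|z_l\|_2$ gives $\|\mathbf 1\|_{n,\alpha}\le\mathcal N/\kappa$. Definition 2 also gives $\|z\|_2\le C\|z\|_{n,\alpha}$ and $\|z\circ D\|_{n,\alpha}\le\gamma_2(D)\|z\|_{n,\alpha}$. Since $\gamma_2(x-x^\circ)\le3$, we obtain $\mathcal N\ge1/C$ and, for every $D$,

$$\|D\|_{n,\alpha}+\|x\circ D\|_{n,\alpha}\le C\mathcal N\gamma_2(D).\tag{A.2}$$

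In particular $\Gamma\le C\mathcal N$.

To prove (A.1), write $x/\Gamma=\sum_{l=0}^\ell z_l$ with

$$\sum_{l\ge0}n^2h_l\|z_l\|_2^2\le1,\qquad\gamma_2(z_l)\le h_l^{2\alpha}\quad(l\ge1).\tag{A.3}$$

For $\alpha=0$, this holds with $\ell=1$, $z_0=0$ and $h_1=n^{-2}$.

**Step 1: a Poisson experiment.** Let $\nu$ be $m$ times the product of counting measure on cells and Lebesgue measure on $[0,1]$. Its total mass is $n$. Consider a Poisson process of points $y=(i,j,t)$ with intensity $\lambda(y)=a_i(t)b_j(t)e^{\beta x_{ij}}$ relative to $\nu$. Assign each point to a uniformly chosen subject of its cell, keep each subject's first point, and censor. This produces the survival data, so it suffices to prove (A.1) for the Poisson experiment.

Let $\chi\in[0,1]$ be a function of the process, and put $F(\lambda)=E_\lambda\chi$. Let $F_r(y_1,\dots,y_r)$ be the expectation of the $r$-fold difference of $\chi$ under addition of the points $y_1,\dots,y_r$. The perturbation and Fock space formulas (Last and Penrose 2018, Chapters 18–19) state, for bounded $f\ge-\lambda$, that

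$$F(\lambda+f)=\sum_{r\ge0}\frac1{r!}\int F_rf^{\otimes r}d\nu^r,\qquad
\mathrm{Var}_\lambda\chi=\sum_{r\ge1}\frac1{r!}\int F_r^2\lambda^{\otimes r}d\nu^r.$$

Thus $F_1$ is the derivative of $F$, and $F_2(y,\cdot)$ is the derivative of $F_1(y)$. Since $\lambda\ge e^{-3B}$,

$$\|F_1\|_{L^2(\nu)}+\|F_2\|_{L^2(\nu^2)}\le C.\tag{A.4}$$

**Step 2: a path of priors.** Fix small constants $\sigma\le1$ and $\epsilon\le\min(B,\sigma^2/22)$, and let $0\le\theta\le\epsilon$. For $l\ge1$ write $z_{l,ij}=h_l^{2\alpha}U_i'V_j$ with unit vectors, adding two coordinates if necessary. The function

$$f(\zeta)=\operatorname{arcsinh}\big[e\,\sigma^{-2}h_l^{-2\alpha}\{\exp(\theta h_l^{2\alpha}\zeta)-1\}\big]$$

is analytic and bounded by 1 on $|\zeta|\le2$. Hence $f(\zeta)=\sum_{r\ge1}c_r\zeta^r$ with real coefficients satisfying $|c_r|\le2^{-r}$.

Take independent pairs $(g_r,\bar g_r)$ of standard Gaussian vectors with cross-covariance $2^rc_r\,\mathrm{Id}$, and set

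$$G_i=\sum_{r\ge1}2^{-r/2}g_r'U_i^{\otimes r},\qquad \bar G_j=\sum_{r\ge1}2^{-r/2}\bar g_r'V_j^{\otimes r}.$$

These variables are standard normal. The laws of $G$ and of $\bar G$ do not depend on $\theta$. The cross-covariances $\rho_{l,ij}=f(U_i'V_j)$ do, and their derivatives in $\theta$ satisfy

$$|\dot\rho_{l,ij}|\le C\sigma^{-2}h_l^{-2\alpha}|z_{l,ij}|.\tag{A.5}$$

Take copies $(G_{lk},\bar G_{lk})$ that are independent over $l$ and $k$. Let $\phi(t)=\cos(\pi t/2)1\{|t|\le1\}$ and $\phi_{lk}(t)=\phi(t/h_l-k)$. At each $t$ at most two $\phi_{lk}$ of a given level are nonzero, and $\sum_k\phi_{lk}^2=1$. Put

$$a_{li}=1+\sigma h_l^\alpha\sum_k\phi_{lk}\sin G_{lki},\qquad b_{lj}=1+\sigma h_l^\alpha\sum_k\phi_{lk}\sin\bar G_{lkj},$$

and let $a_i=\prod_la_{li}$, $b_j=\prod_lb_{lj}$ and $\beta=-\theta/\Gamma$.

Each $\log a_{li}$ and $\log b_{lj}$ is bounded by $C\sigma h_l^\alpha$ and has Lipschitz constant $C\sigma h_l^{\alpha-1}$. For $0<\alpha<1$ we have $\sum_l\min(h_l^\alpha,|t-t'|h_l^{\alpha-1})\le C|t-t'|^\alpha$. So all these parameters are admissible when $\sigma$ is small.

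Standard normals with correlation $\rho$ satisfy $E\sin G\sin\bar G=e^{-1}\sinh\rho$. Therefore

$$E\{e^{-\theta z_{l,ij}}a_{li}(t)b_{lj}(t)\}=1\quad\text{for all }\theta,t,\qquad
\lambda(y)=e^{-\theta z_{0,ij}}\prod_{l\ge1}e^{-\theta z_{l,ij}}a_{li}(t)b_{lj}(t).\tag{A.6}$$

**Step 3: the mixtures change slowly.** We use two Gaussian identities for smooth functions with bounded derivatives (Price 1958; Houdré et al. 1998). If $W\sim N(0,\Sigma_\theta)$, then

$$\frac d{d\theta}Ef(W)=\frac12\sum_{d,d'}\dot\Sigma_{dd'}E\partial_d\partial_{d'}f(W),\tag{A.7}$$

$$\mathrm{Cov}\{f(W),g(W)\}=\int_0^1\sum_{d,d'}\Sigma_{dd'}E\{\partial_df(W_v)\,\partial_{d'}g(W)\}\,dv,\tag{A.8}$$

where $W_v=vW+\sqrt{1-v^2}\,W^*$ and $W^*$ is an independent copy of $W$.

Let $\Phi(\theta)=EF(\lambda)$ under the prior indexed by $\theta$. Write $\partial_{lki}$ and $\bar\partial_{lkj}$ for derivatives in $G_{lki}$ and $\bar G_{lkj}$. By (A.7) and the chain rule,

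$$\Phi'(\theta)=E\int F_1\Big(-z_0\lambda+\sum_{l\ge1}\psi_l\Big)d\nu+E\iint F_2(y,y')\sum_{l,k}\dot\rho_{l,ij'}\,\partial_{lki}\lambda(y)\,\bar\partial_{lkj'}\lambda(y')\,d\nu^2,$$

where $y'=(i',j',t')$ and

$$\psi_l(y)=-z_{l,ij}\lambda(y)+\dot\rho_{l,ij}\sum_k\partial_{lki}\bar\partial_{lkj}\lambda(y).$$

By (A.3) and (A.4), the term with $z_0$ is at most $C\sqrt n\|z_0\|_2\le C$ in absolute value. By (A.5), the kernel multiplying $F_2$ is bounded by $C\sum_l|z_{l,ij'}|1\{|t-t'|\le2h_l\}$.

It remains to handle $\psi_l$. Differentiating the first identity in (A.6) shows that $\psi_l(y)$ has mean zero given the variables of the other levels. So the conditional mean of $\psi_l(y)F_1(y)$ is a covariance, and we apply (A.8) to the variables of level $l$. Three facts bound the result:

- $\psi_l(y)$ depends on at most four of these variables, with derivatives bounded by $C|z_{l,ij}|$.
- $\partial_{d'}F_1(y)=\int F_2(y,y')\partial_{d'}\lambda(y')\,d\nu(y')$, and $\lambda(y')$ depends on at most four of them, with bounded derivatives.
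- Covariances are at most 1 in absolute value, and vanish between different values of $k$.

Hence

$$|E\psi_l(y)F_1(y)|\le C|z_{l,ij}|\,E\int|F_2(y,y')|\,1\{|t-t'|\le2h_l\}\,d\nu(y').$$

The two remaining terms of $\Phi'$ are thus bounded by integrals of $|F_2|$ against kernels whose squared $L^2(\nu^2)$ norms are at most

$$Cn^2\sum_{l,l'\ge1}\|z_l\|_2\|z_{l'}\|_2\,(h_l\wedge h_{l'})\le C\sum_ln^2h_l\|z_l\|_2^2\le C.$$

Here we used $h_l\wedge h_{l'}=2^{-|l-l'|/2}\sqrt{h_lh_{l'}}$. By (A.4), $|\Phi'|\le C$, with $C$ independent of $\chi$ and $\epsilon$.

Take $\epsilon\le1/(2C)$. The mixtures at $\theta=0$ and $\theta=\epsilon$ are then within total variation distance $1/2$, while their values of $\beta$ differ by $\epsilon/\Gamma$. Under one of them, any estimator errs by at least $\epsilon/(2\Gamma)$ with probability at least $1/4$. This proves (A.1). ∎

## Appendix B: Proof of the upper bounds

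### Martingale bounds

For a small constant $c>0$ and large $C_0$, Hoeffding's inequality gives $\min_uY_u(1)\ge cm$ with probability at least $1-1/n$, in the full sample and in each half. On this event

$$d\hat H_u=\lambda_u\,dt+dM_u/(Y_u\vee cm).$$

We analyze the estimators with $d\hat H$ replaced by the right-hand side. This changes the risk by at most $C/n$, which is within all the claimed bounds.

We therefore deal with processes $dZ_u=\mu_u\,dt+d\xi_u$. Given the pilot, $\mu$ is deterministic and bounded, and the $\xi_u$ are orthogonal martingales with $d\langle\xi_u\rangle\le(C/m)\,dt$. For a bounded deterministic symmetric kernel $\mathcal K$, expand

$$\frac1{(IJ)^2}\sum_{u,u'}\iint_{t\ne t'}\mathcal K_{uu'}(t,t')\,dZ_u(t)\,dZ_{u'}(t')=T_0+T_1+T_2$$

by degree in $\xi$. The term $T_0$ is deterministic. The term $T_1$ equals $2\int\langle g,d\xi\rangle$, where $g_u(t)=(IJ)^{-1}\sum_{u'}\int\mathcal K_{uu'}\mu_{u'}\,dt'$. The term $T_2$ is twice an iterated integral over $t'<t$. Applying the martingale isometry once and twice gives

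$$ET_1^2\le\frac Cn\int\|g(t)\|_2^2\,dt,\qquad ET_2^2\le\frac C{n^2(IJ)^2}\sum_{u,u'}\iint\mathcal K_{uu'}^2.\tag{B.1}$$

The form $\langle p,Q(\cdot,\cdot)\rangle$ has kernel $(p_{ij}+p_{i'j'}-p_{ij'}-p_{i'j})/2$, whose root mean square is at most $2\|p\|_2$.

### Theorem 1

Let $\Lambda_{ij}=\int_0^1a_ib_j\,dt$, so that $\gamma_2(\Lambda)\le e^{2B}$. Put $\delta=e^{\beta-\theta}-1$. Since $x$ is binary, $e^{(\beta-\theta)x}=\mathbf 1+\delta x$. The estimating function therefore has mean

$$\langle w,\Lambda\rangle+\delta P,\qquad P=\langle w,x\circ\Lambda\rangle .$$

The first term is bounded by $e^{2B}$. The noise is affine in $e^{-\theta}$, and by (2) its coefficients have variance at most $C\|w\|_2^2/n\le C$. Comparing the criterion at $\hat\beta$ and at $\beta$ gives $E|\hat\beta-\beta|\le\min(2B,C/|P|)$.

For the weights defining $\mathrm{mc}(x)$,

$$2P=\langle w\circ(2x-\mathbf 1),\Lambda\rangle+\langle w,\Lambda\rangle\ge e^{-2B}\mathrm{mc}(x)-e^{2B}.$$

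This proves the bound for arbitrary $B$.

Now let $e^B<1+\sqrt2$ and $\langle w,x\rangle=\gamma_2(x)$. Fix $t$. For small $v>0$ define

$$U_i=\Big(1-v\big(\tfrac{a_i}{\sqrt2}-\tfrac14\big),\ \sqrt v\big(a_i-\tfrac1{\sqrt2}\big)\Big),\qquad
V_j=\Big(1-v\big(\tfrac{b_j}{\sqrt2}-\tfrac14\big),\ -\sqrt v\big(b_j-\tfrac1{\sqrt2}\big)\Big).$$

Then $U_i'V_j=1-va_ib_j$, up to a rank-one term of order $v^2$. Also

$$|U_i|^2=1-v\{1-(a_i-\sqrt2)^2\}+O(v^2),$$

and likewise for $V_j$. The expression in braces is at least some $c_B>0$, because $[e^{-B},e^B]\subset(\sqrt2-1,\sqrt2+1)$. Hence $\gamma_2(\mathbf 1-vab')\le1-c_Bv+O(v^2)$, and

$$\gamma_2(x)-v\langle w,x\circ ab'\rangle=\langle w,x\circ(\mathbf 1-vab')\rangle\le\gamma_2(x)\{1-c_Bv+O(v^2)\}.$$

Letting $v\downarrow0$ and integrating over $t$ gives $P\ge c_B\gamma_2(x)$. ∎

### Theorem 2

**The pilot.** Take $\eta\le1$. By Bernstein's inequality for martingales, if $C_0$ is large given $\tau$, then with probability at least $1-C/n$,

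$$|\mathcal L_{ij}-\log\{a_i(t)b_j(t)\}-\beta x_{ij}|\le\eta\quad\text{for all }i,j\text{ and }t\le\tau.$$

Condition on such a pilot. Then $|\tilde\beta-\beta|\le4\eta$. The rank-one matrix $A_{ij}(t)=a_i(t)b_j(t)/(\tilde a_i\tilde b_j)$ has factors $a_ib_1/\tilde a_i$ and $b_j/(b_1\tilde b_j)$, whose logarithms are bounded by $5\eta$ and $10\eta$. Thus

$$\gamma_2(A(t)-\mathbf 1)\le C\eta,\qquad\gamma_2(A(t)-A(t'))\le C|t-t'|^\alpha .$$

The drift of $Z^\theta$ is $\mu(t)=A(t)\circ(\mathbf 1+\delta x)$, where $\delta=e^{\beta-\theta}-1$ satisfies $|\delta|\le C\eta$.

**The mean.** The constants in this part do not depend on $\tau$. We have $\gamma_2(Q(D,E))\le2\gamma_2(D)\gamma_2(E)$. By (A.2), we also have

$$\|Q(D\circ y,E\circ\bar y)\|_{n,\alpha}\le C\mathcal N\gamma_2(D)\gamma_2(E),\qquad y,\bar y\in\{\mathbf 1,x\}.\tag{B.2}$$

Let $\bar Q=\tau^{-1}\int_0^\tau Q(\mu,\mu)\,dt$. Since $Q(A,A)=0$ and $2Q(\mathbf 1,x)=x^\circ$, inequality (B.2) gives

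$$|\langle w,\bar Q\rangle-\delta\mathcal N|\le C\eta|\delta|\mathcal N.$$

By polarization, $\iint k_l\,Q(\mu(t),\mu(t'))\,dt\,dt'=\bar Q-R_l$, where

$$R_l=\tfrac12\iint k_l\,Q\big(\mu(t)-\mu(t'),\mu(t)-\mu(t')\big)\,dt\,dt'.$$

Expanding in $\delta$, we can write $R_l=R_l^{(0)}+\delta R_l^{(1)}$ with

$$\gamma_2(R_l^{(0)})\le Ch_l^{2\alpha},\qquad\|R_l^{(1)}\|_{n,\alpha}\le C\mathcal Nh_l^{2\alpha}.$$

Substituting $p_l=w-q_l$ in (5) and telescoping gives

$$E\Psi(\theta)=\langle w,\bar Q\rangle-\langle w,R_\ell\rangle+\sum_{l=1}^\ell\langle q_l,R_l-R_{l-1}\rangle .$$

The terms $R_l^{(0)}$ contribute at most $C$. This follows from (4), together with $\|w\|_2\le\sqrt n$ and $h_\ell^{2\alpha}\le n^{-1/2}$.

For the terms $R_l^{(1)}$ we need $\|q_l\|_*\le C$. Let $(z_k)$ satisfy (A.3). Then (4) gives

$$\Big|\Big\langle q_l,\sum_{k\ge l}z_k\Big\rangle\Big|\le h_l^{-2\alpha}\sum_{k\ge l}h_k^{2\alpha}\le C,\qquad
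\Big|\Big\langle w-p_l,\sum_{k<l}z_k\Big\rangle\Big|\le1+\sum_{k<l}\sqrt{h_l/h_k}\le C,$$

as required. So these terms contribute at most $C|\delta|\mathcal Nn^{-2\alpha}$.

Choose $\tau$ small, and then $C_0$, and hence $n$, large. We obtain

$$|E\Psi(\theta)-\delta\mathcal N|\le\tfrac12|\delta|\mathcal N+C.\tag{B.3}$$

**The variance.** The kernels $k_l-k_{l-1}$ are orthogonal in $L^2(dt\,dt')$, with squared norms at most $1/(\tau^2h_l)$. By (B.1) and (4),

$$ET_2^2\le C\sum_l\frac{\|p_l\|_2^2}{n^2h_l}\le C.$$

Also $\|g(t)\|_2\le C\sum_l\|p_l\|_2\le C\sqrt n$, so $ET_1^2\le C$. Since $\Psi$ is quadratic in $e^{-\theta}$, interpolation at three points gives $E\sup_\theta|\Psi-E\Psi|\le C$.

Let $\hat\delta$ be the value of $\delta$ at the minimizer of $|\Psi|$. Comparing with $\theta=\beta$ and using (B.3),

$$\tfrac12|\hat\delta|\mathcal N\le C+2\sup_\theta|\Psi-E\Psi|.$$

Hence $E|\hat\beta-\beta|\le C/\mathcal N$. ∎

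## Appendix C: Proof of Theorem 3

The quantities $S_u$, their first two derivatives in $\theta$, and $m^{-1}\int_0^tdN_u/s_u(\theta,\cdot)$ are sample means over bounded function classes with polynomial covering numbers. The bounded differences inequality and a union bound show that they are within $O_P(\sqrt{\log n/m})$ of their expectations, uniformly in $u$, $t$ and $|\theta|\le B+1$. On the pilot sample the same holds with $m_0$.

The functions $s_u$ are bounded away from zero. Both $s_u$ and $\nabla s_u$ have uniformly bounded variation in $t$. The Hessians of $\log s_u$ at different $\theta$ are within constant multiples of $V_u$, since they are covariance matrices under laws with bounded density ratios.

**The pilot.** Because $K\to\infty$ and $K\sqrt{\log n/m_0}\to0$,

$$\mathcal L_u^\theta(t)=\log\Big\{K\int_{\text{bin of }t}a_ib_j\,\frac{s_u(\beta,\cdot)}{s_u(\theta,\cdot)}\Big\}+o_P(1)\tag{C.1}$$

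uniformly. Consequently $\mathcal L_u^\theta-\log\{a_ib_js_u(\beta,\cdot)/s_u(\theta,\cdot)\}$ is $o_P(1)$ in $L^2(dt)$, uniformly in $u$ and $\theta$. So the criterion (6) is $o_P(1)$ at $\beta$, and hence at $\tilde\beta$.

Put $d=\tilde\beta-\beta$. Comparability of the Hessians gives

$$o_P(1)=d'\{U(\beta)-U(\tilde\beta)\}\ge C^{-1}\int\langle\omega,d'Vd\rangle\,dt-o_P(1).$$

Moreover $\log\{s_u(\beta,t)/s_u(\tilde\beta,t)\}=-d'\bar x_u+O(d'V_ud)$. The second term of (6) therefore forces $\int\|(d'\bar x)^\circ\|_2^2\,dt=o_P(1)$. Since $\langle\omega,(d'r)^2\rangle\le C\|(d'\bar x)^\circ\|_2^2$, we get $d'\mathcal Id=o_P(1)$. Thus $\tilde\beta$ is consistent.

By (C.1), $A_u=a_ib_j/(\tilde a_i\tilde b_j)=1+o_P(1)$ uniformly. The plug-in versions of $\omega$ and $\bar x$ are consistent in $L^2(dt)$, uniformly in $u$.

For weights bounded above and away from zero, the residual of a bounded matrix is bounded entrywise. To see this, note that the fitted row and column effects can be taken bounded in mean square. The normal equations then bound each effect separately. Subtracting the normal equations for two sets of inputs shows that the residual is also Lipschitz in $\|\cdot\|_2$, as a function of the matrix and the weights. Hence $w$ is bounded with probability tending to one, and in each coordinate

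$$w^\circ=w,\qquad\int\|w-\omega\circ r\|_2^2\,dt=o_P(1).\tag{C.2}$$

**The value at $\beta$.** Condition on the pilot. Then $dZ^\beta=A\,dt+d\xi$, where $d\xi_u=dM_u/\{mS_u(\beta,t)\tilde a_i\tilde b_j\}$ and $S_u$ is truncated below as in Appendix B. Expand the pair term of (7) as $T_0+T_1+T_2$.

The matrix $A$ has rank one and is $\alpha$-Hölder within each bin. Polarization gives $T_0=O(h^{2\alpha})$, which is $o(n^{-1/2})$ because $\alpha>1/4$. By (B.1), $E|T_2|^2\le C/(n^2h)=o(1/n)$. Since $A=\mathbf 1+o_P(1)$ and $2Q(\mathbf 1,z)=z^\circ$, (B.1) and (C.2) give

$$T_1=\int\langle w,d\xi\rangle+o_P(n^{-1/2})=\frac1n\sum_u\int r_u\,dM_u+o_P(n^{-1/2}).$$

The martingale isometry also gives $U(\beta)=n^{-1}\sum\int(X_{uk}-\bar x_u)\,dM_{uk}+o_P(n^{-1/2})$. The pilot subjects contribute $o_P(\sqrt n)$ to $\mathcal S$, because $m_0=o(m)$. Therefore

$$\Psi(\beta)=\mathcal S/n+o_P(n^{-1/2}).\tag{C.3}$$

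**The derivative.** Uniformly on any shrinking neighborhood of $\beta$,

$$\nabla_\theta\,dZ_u^\theta=\{-\bar x_u+o_P(1)\}\,dZ_u^\beta .$$

The measures $dZ_u^\beta$ are nonnegative, and by (B.1) their total pair mass $h^{-1}\sum_\Delta\iint_{t\ne t'}dZ^\beta_{\cdot\cdot}\,dZ^\beta_{\cdot\cdot}$ is $O_P(1)$. So dropping the $o_P(1)$ factor changes the derivative of the pair term by $o_P(1)$.

What remains has a deterministic kernel given the pilot. By (B.1) and (C.2), it equals

$$-\frac1{IJ}\sum_u\int w_u\bar x_u'\,dt+o_P(1)=-\frac1{IJ}\sum_u\int\omega_ur_ur_u'\,dt+o_P(1).$$

Also $\nabla U=-(IJ)^{-1}\sum_u\int\omega_uV_u\,dt+o_P(1)$. Hence $\nabla\Psi=-\mathcal I+o_P(1)$ uniformly on shrinking neighborhoods of $\beta$.

By (C.3) and the contraction mapping theorem, with probability tending to one $\Psi$ has a root $\beta+(n\mathcal I)^{-1}\mathcal S+o_P(n^{-1/2})$. It is the only root in a neighborhood that shrinks slowly enough, so it is the root nearest to $\tilde\beta$. Finally, $\mathcal S$ is a sum of $n$ independent, bounded, centered vectors with total covariance $n\mathcal I$. The Lindeberg theorem completes the proof. ∎
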